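\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\off}{\mathsf{offdiag}}
\newcommand{\unfold}{\mathsf{unfold}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\thr}{\epsilon_{\mathsf{th}}}
\newcommand{\lmin}{\lambda_{\min}^{\star}}
\newcommand{\lmax}{\lambda_{\max}^{\star}}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bD}{\bm{D}}
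\newcommand{\bE}{\bm{E}}\newcommand{\bF}{\bm{F}}\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}\newcommand{\bI}{\bm{I}}\newcommand{\bJ}{\bm{J}}
\newcommand{\bM}{\bm{M}}\newcommand{\bN}{\bm{N}}\newcommand{\bO}{\bm{O}}
\newcommand{\bP}{\bm{P}}\newcommand{\bT}{\bm{T}}\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}\newcommand{\bW}{\bm{W}}\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\be}{\bm{e}}\newcommand{\bg}{\bm{g}}\newcommand{\bo}{\bm{o}}
\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}\newcommand{\bz}{\bm{z}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bth}{\bm{\theta}}\newcommand{\bDe}{\bm{\Delta}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\ub}{\overline{\bm{u}}}\newcommand{\Ub}{\overline{\bm{U}}}
\newcommand{\nb}{\overline{\bm{\nu}}}

\title{Nonconvex Low-Rank Tensor Completion\\ without Leave-One-Out Trajectories}
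\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Li, Poor and Chen proved that spectrally initialized gradient descent recovers an incoherent, well-conditioned, symmetric $d\times d\times d$ tensor of low CP rank from about $d^{3/2}$ noisy entries, with near-optimal error in every row of the factor matrix. Their proof follows $d$ leave-one-out copies of the whole algorithm. We give a short proof of the same theorem, for the same algorithm and under the same conditions on the sampling rate, noise, rank and incoherence. At this sample size, the random part of the gradient that couples different rows is $O(d^{-1/4})$-Lipschitz, and the initial Euclidean error is also $O(d^{-1/4})$. Their product is already as small as a single coordinate. Row-wise convergence therefore follows from a deterministic recursion, valid for all iterations at once. The only probabilistic results we import are the matrix Bernstein inequality and a decoupling inequality.
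\end{abstract}

\tableofcontents

\section{Introduction and motivation}

\subsection{Noisy tensor completion}

Tensor completion asks for the missing entries of a multi-way array that is known to have low rank. We work with the model of Cai, Li, Poor and Chen \cite{CLPC22}. The unknown is a symmetric tensor
\[
\bT^\star=\sum_{s=1}^r \bu_s^{\star\otimes 3}\in\R^{d\times d\times d},
\qquad \bU^\star=[\bu_1^\star,\dots,\bu_r^\star]\in\R^{d\times r},\qquad d\ge2 .
\]
A set $\Omega$ of index triples, closed under permutations, contains each triple $i\le j\le k$ independently with probability $p$. The data are
\[
\bT=\mathcal{P}_\Omega(\bT^\star+\bE),
\]
where $\bE$ is symmetric noise and $\mathcal{P}_\Omega$ sets the entries outside $\Omega$ to zero. The goal is to estimate $\bU^\star$ up to the order of its columns.

The main theorem of \cite{CLPC22} states that plain gradient descent, started from a spectral estimate, converges linearly to an estimate with near-optimal error, both in Frobenius norm and row by row. For bounded rank and incoherence it needs $d^{3/2}\mathrm{poly}\log d$ samples, which is conjectured to be essentially the limit for polynomial-time methods \cite{BM16}.

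\subsection{Challenges in the analysis}

The loss is well conditioned near the truth only at points whose rows are all small. One must therefore control every row of every iterate, although each iterate depends on all the data. In \cite{CLPC22} this is done by rerunning the algorithm once for each index $m$, with the data that involve $m$ replaced by their expectations. All $d$ copies must stay close to the true run through a spectral step, a series of random restarts, a discontinuous pruning rule and each gradient step. This takes dozens of pages, and it relies on a subspace theorem from a companion paper \cite{CLCPC21}. Two questions arise.

\begin{itemize}
\item[] \emph{\textbf{Q1:} Can the rows of the iterates be controlled without auxiliary trajectories?}
\item[] \emph{\textbf{Q2:} Can the full theorem, including its spectral step, be derived briefly from standard inequalities?}
\end{itemize}

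We answer both in the affirmative. We still delete an index in two places, once from a Gram matrix and once from a statistic that is linear in the noise. Neither deletion is propagated through the algorithm.

\section{Algorithm and main results}

\subsection{The two-stage algorithm}
\label{sec:algorithm}

The following procedure is Algorithms 1--3 of \cite{CLPC22}.\footnote{Numbered items of \cite{CLPC22} refer to its arXiv version.} Its parameters are a number of restarts $L$, a threshold $\thr$ and a step size $\eta$. Notation is collected in Section~\ref{sec:notation}.

\paragraph{Initialization.}
\begin{enumerate}
\item \emph{Subspace estimation.} Form $\bA=\unfold(p^{-1}\bT)$ and $\bB=\off(\bA\bA^\top)$. Let $\bP$ be the orthogonal projector onto the span of the $r$ leading eigenvectors of $\bB$.
\item \emph{Candidates.} For each of $L$ independent draws $\bg\sim\mathcal N(\bm 0,\bI_d)$, set $\bth=\bP\bg$ and $\bM=p^{-1}\bT\times_3\bth$. Let $\bnu$ be a leading unit singular vector of $\bM$, signed so that $\lambda:=\langle p^{-1}\bT,\bnu^{\otimes3}\rangle\ge0$. We call $(\bnu,\lambda)$ a \emph{candidate} and $\sigma_1(\bM)-\sigma_2(\bM)$ its \emph{gap}.
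\item \emph{Pruning.} Repeat $r$ times: select a remaining candidate $(\bnu,\lambda)$ of largest gap, make $\lambda^{1/3}\bnu$ a column of $\bU^0$, and discard every candidate $(\bnu',\lambda')$ with $|\langle\bnu',\bnu\rangle|>1-\thr$.
\end{enumerate}

\paragraph{Gradient descent (GD).} For $t\ge0$, set
\[
\bU^{t+1}=\bU^t-\eta\nabla f(\bU^t),\qquad
f(\bU):=\frac1{6p}\Big\|\mathcal P_\Omega\Big(\sum_{s=1}^r\bu_s^{\otimes3}-\bT\Big)\Big\|_\Fr^2 .
\]

\subsection{Main results}

Write $\lambda_s^\star=\|\bu_s^\star\|_2^3$ and $\ub_s=\bu_s^\star/\|\bu_s^\star\|_2$. Let $\lmin$ and $\lmax$ be the smallest and largest of the $\lambda_s^\star$.

\begin{definition}[Incoherence and condition number]
Set
\[
\mu:=\max\Big\{\frac{d^3\|\bT^\star\|_\infty^2}{\|\bT^\star\|_\Fr^2},\ \ d\max_s\|\ub_s\|_\infty^2,\ \ d\max_{s\ne s'}\langle\ub_s,\ub_{s'}\rangle^2\Big\},
\qquad \kappa:=\frac{\lmax}{\lmin}.
\]
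\end{definition}

\begin{assumption}[Noise]
\label{as:noise}
The variables $E_{ijk}$, $i\le j\le k$, are independent of one another and of $\Omega$. They have mean zero and sub-Gaussian norm $O(\sigma)$.
\end{assumption}

We write $\dist_\Fr(\bU,\bU^\star)$ for the minimum of $\|\bU\bm\Pi-\bU^\star\|_\Fr$ over permutation matrices $\bm\Pi$, and define $\dist_\infty$ and $\dist_{2,\infty}$ in the same way.

\begin{theorem}
\label{thm:main}
Fix $\delta,c_4\in(0,1)$, and suppose that $\kappa=O(1)$ and that Assumption~\ref{as:noise} holds. Suppose also that
\begin{gather}
p\ge c_0\frac{\mu^4r^4\log^4d}{d^{3/2}},\qquad
\frac{\sigma}{\lmin}\le c_1\frac{\sqrt p}{\mu r^{3/2}d^{3/4}\log^2d},\qquad
r\le c_2\Big(\frac{d}{\mu^6\log^6d}\Big)^{1/6},\label{eq:hyp}\\
c_3r^{2\kappa^2}\log(2r)\le L\le d^{\kappa^2},\qquad
\frac{c_4}{\sqrt d}\le\thr\le\frac12,\qquad
0<\eta\le\frac1{3(\lmax)^{4/3}},\label{eq:tuning}
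\end{gather}
where the constants $c_0,c_3$ are large enough and $c_1,c_2>0$ are small enough. Put $\rho=1-\eta(\lmin)^{4/3}/2$. With probability at least $1-\delta$, every $t\ge0$ satisfies
\begin{subequations}
\label{eq:main}
\begin{align}
\dist_\Fr(\bU^t,\bU^\star)&\le\Big(\frac{\rho^t}2+C\frac{\sigma}{\lmin}\sqrt{\frac{d\log d}{p}}\Big)\|\bU^\star\|_\Fr,\\
\dist_\infty(\bU^t,\bU^\star)\le\dist_{2,\infty}(\bU^t,\bU^\star)&\le\Big(\frac{\rho^t}2+C\frac{\sigma}{\lmin}\sqrt{\frac{d\log d}{p}}\Big)\|\bU^\star\|_{2,\infty}.
\end{align}
\end{subequations}
The constant $C$ depends only on the bound on $\kappa$ and on the constant in Assumption~\ref{as:noise}.
\end{theorem}

\begin{remark}
This contains \cite[Theorem 2.8]{CLPC22}, and with it the bounded-rank case \cite[Theorem 2.4]{CLPC22}. The conditions \eqref{eq:hyp} are identical. The statement there covers $t\le d^5$ and takes $\eta\le(\lmin)^{4/3}/(32(\lmax)^{8/3})$, $L\asymp r^{2\kappa^2}\log^{3/2}r$ (a large constant if $r=1$) and
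\[
\thr=c_4\Big(\frac{\mu r\log d}{d\sqrt p}+\frac{\sigma}{\lmin}\sqrt{\frac{rd\log^2d}{p}}+\sqrt{\frac{\mu r\log d}{d}}\Big).
\]
Under \eqref{eq:hyp}, these choices satisfy \eqref{eq:tuning}.
\end{remark}

\begin{remark}
We follow the proofs in \cite{CLPC22} on three conventions. First, $\sigma$ controls the sub-Gaussian norm and not only the variance. Second, $\rho$ depends on $\eta$, as in Lemma~5.3 there. Third, $\kappa$ is the ratio $\lmax/\lmin$, as in Appendix~B.1 there and in \cite{CPC23}, whereas Definition~2.1 there gives its cube root.

The last distinction affects only the exponent in $L$, and the cube root would be too small. Take $p=1$, $\sigma=0$ and orthogonal factors proportional to sign vectors, one of norm $1$ and the rest of norm $2$. A restart finds the first factor only if $|z_1|\ge8\max_{s>1}|z_s|$ for independent standard Gaussians $z_s$. Comparing the maximum with $\sqrt{\log r}$ shows that this has probability $O(r^{-32})$, so $O(r^8\log^{3/2}r)$ restarts typically miss that factor when $r$ is large.
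\end{remark}

The proof is simpler than the original in the following respects; see also Table~\ref{tab:comparison}.
\begin{enumerate}
\item \emph{A deterministic analysis of GD.} On one event, GD converges from every point of an explicit neighborhood. The starting point may depend on the data in any way.
\item \emph{No stability analysis of the restarts.} The entrywise error of a candidate is read off from its eigenvalue equation. We need not show that perturbed copies of the pruning rule make the same selections, so no estimate on the spacing of the gaps is required.
\item \emph{No imported tensor or entrywise theory.} The subspace estimate and the one uniform tensor inequality that we use are proved here, directly for the symmetric model.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.2\textwidth}p{0.39\textwidth}p{0.33\textwidth}@{}}
\toprule
 & \cite{CLPC22} & this paper\\
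\midrule
leave-one-out objects & subspace, all candidates, pruning, all iterates & subspace, one linear statistic\\[2pt]
induction over $t$ & four hypotheses, with new random events at each step & one deterministic potential\\[2pt]
main imported tools & $\ell_{2,\infty}$ subspace theory \cite{CLCPC21}, tensor bounds \cite{NDT15,YZ16}, matrix Bernstein & matrix Bernstein, decoupling\\[2pt]
iterations (noisy case) & polynomially many & all\\
\bottomrule
\end{tabular}
\caption{Structure of the two proofs.}
\label{tab:comparison}
\end{table}

\subsection{Notation}
\label{sec:notation}

For a matrix, $\|\cdot\|$, $\|\cdot\|_\Fr$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_\infty$ denote the operator norm, the Frobenius norm, the largest row norm and the largest absolute entry. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The map $\off$ zeroes the diagonal and at most doubles the operator norm. The entrywise product is $\circ$, and $\be_m$ is the $m$-th coordinate vector.

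For a tensor $\bX$, put $\bX(\bx,\by,\bz)=\sum_{ijk}X_{ijk}x_iy_jz_k$. A dot marks a free index, so $\bX(\cdot,\by,\bz)$ is a vector and $\bX\times_3\bz=\bX(\cdot,\cdot,\bz)$ is a matrix. The $d\times d^2$ matrix $\unfold(\bX)$ has entry $X_{ijk}$ in row $i$ and column $(j,k)$. We obtain $\bX^{(m)}$ from $\bX$ by zeroing all entries with $m\in\{i,j,k\}$, and use the same superscript for its unfolding.

Constants hidden in $\lesssim$ and $O(\cdot)$ may depend on the bound on $\kappa$ and on the constant in Assumption~\ref{as:noise}. An estimate holds \emph{with high probability} (w.h.p.) if, for any fixed $K$, a suitable hidden constant makes it fail with probability $O(d^{-K})$. We use $d^{O(1)}$ such estimates. We fix $K$ so that they hold together with probability $1-O(d^{-10})$, and do not mention the union bounds again.

\section{Intuition}

This section is informal and is not used in the proofs. Take $r=1$, $\mu=O(1)$ and $\|\bu^\star\|_2=1$, and ignore logarithms. The error tensor $\bZ=p^{-1}\bT-\bT^\star$ can have entries of constant order, so its spectral norm is not polynomially small. Its contractions with flat vectors are much smaller:
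\[
\|\bZ\times_3\bw\|\lesssim d^{-1/4}\qquad\text{simultaneously for all $\bw$ with }\|\bw\|_\infty\lesssim d^{-1/2}.
\]
We use this twice. First, it shows that the initial estimate has Euclidean error $d^{-1/4}$. Second, for any flat $\bu$ with that accuracy, however it depends on the data,
\[
\|\bZ(\cdot,\bu,\bu)-\bZ(\cdot,\bu^\star,\bu^\star)\|_\infty
\le\|\bZ\times_3(\bu+\bu^\star)\|\,\|\bu-\bu^\star\|_2\lesssim d^{-1/4}\cdot d^{-1/4}.
\]
So bounding one coordinate by the whole Euclidean norm is good enough to preserve flatness.

One more step gives the sharp noise level. If the final Euclidean error is $\zeta$, the display gives $d^{-1/4}\zeta$ per coordinate, while the theorem claims $d^{-1/2}\zeta$. We therefore compare the iterates with an explicit first-order approximation $\bv$ of their limit, instead of with $\bu^\star$. They come within $d^{-1/4}\zeta$ of $\bv$, which supplies the missing factor.

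\section{Related work}

The algorithm and the theorem are due to Cai, Li, Poor and Chen \cite{CLPC22}, and we know of no other proof of the full statement. The initialization builds on spectral estimation from an unfolding \cite{MS18,CLCPC21} and on random contractions \cite{AGJ14}. Our count of the restarts (Lemma~\ref{lem:coverage}) is the Gaussian calculation of \cite[Lemma D.5]{CLPC22}.

Leave-one-out trajectories for nonconvex GD were developed by Ma, Wang, Chi and Chen \cite{MWCC20}. Wang, Chen and Wei \cite{WCW23} use them for noiseless Tucker completion, and switch to a Frobenius-norm argument after logarithmically many steps. Our subspace lemma uses the leave-one-out method for eigenvectors of \cite{AFWZ20,CLCPC21}. Its proof is short because it does not aim at sharp row-wise error bounds.

First-order expansions are standard in statistical inference. Cai, Poor and Chen \cite{CPC23} obtain one for the present algorithm, building on \cite{CLPC22}. We proceed in the opposite order and use a crude expansion to prove the row-wise bounds. Ma and Xia \cite{MX24} study a debiased one-step estimator in the Tucker model. At the computational threshold they allow an arbitrarily dependent, entrywise accurate initial estimate for tensors of order at least four, and use a leave-one-out initialization for order three.

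Restricting the test vectors of a tensor norm to flat ones is an idea of Yuan and Zhang \cite{YZ17}. Luo, Ma, Stephan and Zhu \cite{LMSZ26} prove concentration for a variant of that norm at nearly linear sample sizes. They use it to establish local convexity within the framework of \cite{CLPC22}, with a different sampling scheme for the initialization. Our Lemma~\ref{lem:conc}(c) is an inequality of this kind. Its proof reduces to vectors with entries in $\{0,\pm1\}$, in the tradition of \cite{FKS89,BL06}. What we add is the use of such an inequality twice, to replace the leave-one-out trajectories.

\section{Analysis}

After some preliminaries, Section~\ref{sec:gd} proves local convergence of GD. Sections~\ref{sec:subspace} and~\ref{sec:retrieval} show that the initialization lands in the required neighborhood. The proofs of the lemmas are in the appendices.

\subsection{Preliminaries: scales and concentration}

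The algorithm is equivariant under rescaling, so we assume $\lmin=1$. Then $1\le\|\bu_s^\star\|_2\lesssim1$. Let $\tau>0$ be a small constant, to be chosen last, and take $c_0\ge\tau^{-2}$ and $c_1,c_2\le\tau$. \emph{Hidden constants never depend on $\tau$.} Put
\[
\ell=\log d,\quad \eps=d^{-1/4},\quad a=\sqrt{\frac\mu d},\quad
\alpha=\frac{\tau\eps}{\sqrt{\mu r}},\quad
\zeta=\sigma\sqrt{\frac{d\ell}{p}},\quad
\omega=\sqrt d\,\|\bU^\star\|_{2,\infty}.
\]
Here $\alpha$ will be the initial Euclidean error per factor and $\zeta$ the final one. The hypotheses \eqref{eq:hyp} give
\begin{equation}
\label{eq:scales}
(\mu r\ell)^{3/2}\eps\le\tau,\qquad
\frac1{d\sqrt p}\le\frac{\tau\eps}{(\mu r\ell)^2},\qquad
\sigma\sqrt{\frac dp}\le\frac{\tau\eps}{\mu r^{3/2}\ell^2}.
\end{equation}
In particular $d$ is large when $\tau$ is small, $\zeta\le\tau\eps/(\mu r)$, and $\sqrt r\le\omega\lesssim\sqrt{\mu r}\le1/\eps$.

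The Gram matrices of $\{\ub_s\}$ and of $\{\ub_s\otimes\ub_s\}$ are within $ra$ of $\bI_r$ in operator norm. Set $\bA^\star=\unfold(\bT^\star)$. It follows that $\|\bU^\star\|\lesssim1$, that the $r$ nonzero eigenvalues of $\bA^\star\bA^{\star\top}$ lie between $1/2$ and $O(1)$, and that $\|\bT^\star\|_\Fr\lesssim\sqrt r$. Let $\Ub=[\ub_1,\dots,\ub_r]$, let $\bO=\Ub(\Ub^\top\Ub)^{-1/2}$ have the orthonormal columns $\bo_s$, and let $\bP^\star=\bO\bO^\top$. Then
\begin{equation}
\label{eq:incoh}
\|\bT^\star\|_\infty\lesssim\sqrt{\mu r/d^3},\qquad
\|\bO-\Ub\|\lesssim ra\le\alpha/\sqrt\ell,\qquad
\|\bO\|_{2,\infty}\lesssim a\sqrt r .
\end{equation}

One moment condition covers both the sampling error and the noise.

\begin{definition}
A symmetric random tensor $\bX$ has \emph{scale} $b$ if its entries with $i\le j\le k$ are independent, have mean zero, and satisfy $\E|X_{ijk}|^n\le n!\,p\,b^n$ for all integers $n\ge1$.
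\end{definition}

\begin{lemma}
\label{lem:conc}
Let $\bX$ have scale $b$, and suppose $pd^2\ge\ell$. Each of the following holds w.h.p.
\begin{enumerate}[label=(\alph*)]
\item For fixed matrices $\bF_{ijk}$ of a common size at most $d^2\times d^2$,
\[
\Big\|\sum X_{ijk}\bF_{ijk}\Big\|\lesssim b\sqrt{p\ell}\,\max\Big\{\Big\|\sum\bF_{ijk}\bF_{ijk}^\top\Big\|,\Big\|\sum\bF_{ijk}^\top\bF_{ijk}\Big\|\Big\}^{1/2}+b\ell\max\|\bF_{ijk}\| .
\]
For scalars or vectors, the maximum in braces equals $\sum\|\bF_{ijk}\|_2^2$.
\item For a fixed set $I$ of triples, $\sum_{I}|X_{ijk}|\lesssim b(p|I|+\ell)$.
\item Simultaneously for all $\bw\in\R^d$, $\ \|\bX\times_3\bw\|\lesssim bd\sqrt{p\ell^3}\,\|\bw\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:conc}. \end{proof}

We refer to part (a) as Bernstein's inequality. Define
\[
\xi_{ijk}=p^{-1}\mathbf 1\{(i,j,k)\in\Omega\}-1,\quad
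\bN=p^{-1}\mathcal P_\Omega(\bE),\quad
\bY=p^{-1}\bT,\quad
\bZ=\bY-\bT^\star=\bxi\circ\bT^\star+\bN .
\]
The tensors $\bxi$, $\bN$ and $\bZ$ have scales $2/p$, $O(\sigma/p)$ and $b_Z=O((\|\bT^\star\|_\infty+\sigma)/p)$. By \eqref{eq:scales} and \eqref{eq:incoh}, $b_Z\sqrt{dp}\lesssim\tau\eps/(\mu r^{3/2}\ell^2)$. Hence the two coefficients in Bernstein's inequality for $\bZ$ satisfy
\begin{equation}
\label{eq:qbeta}
q:=b_Z\sqrt{p\ell}\lesssim\frac{\tau d^{-3/4}}{\ell},\qquad
\beta:=b_Z\ell\lesssim\frac{\tau}{\mu r\ell}.
\end{equation}
Part (c) gives, w.h.p.\ and for all $\bw$,
\begin{equation}
\label{eq:uniform}
\|\bxi\times_3\bw\|\lesssim\frac{\eps}{r^2a^4}\|\bw\|_\infty,\qquad
\|\bZ\times_3\bw\|\lesssim\frac{\alpha}{ra\sqrt\ell}\|\bw\|_\infty .
\end{equation}

\subsection{Local convergence of GD}
\label{sec:gd}

\subsubsection{A row-wise decomposition of the gradient}

For $\bU\in\R^{d\times r}$ write $\bDe=\bU-\bU^\star$, with columns $\bDe_s$. Set
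\[
h(\bU)=\sqrt d\,\|\bDe\|_{2,\infty},\qquad \cR=\{\bU:\ h(\bU)\le\mu^{-1/2}\}.
\]
Define $r\times r$ matrices $\bH_m(\bU)$ and $\bJ(\bU)$, and a $d\times r$ matrix $\bPsi(\bU)$, by
\begin{align*}
\bH_m(\bU)_{s's}&=\sum_{j,k}(1+\xi_{mjk})U_{js'}U_{js}U_{ks'}U_{ks},\\
\bJ(\bU)_{s's}&=\langle\bu_{s'},\bu_s\rangle^2-\langle\bu_{s'}^\star,\bu_s\rangle^2,\\
\bPsi(\bU)_{:,s}&=\sum_{s'}\bu_{s'}^\star\circ\bxi(\cdot,\bu_{s'}\circ\bu_s,\bu_{s'}\circ\bu_s)-\bZ(\cdot,\bu_s,\bu_s).
\end{align*}
The $(m,s)$ entry of $\nabla f(\bU)$ is $\sum_{s'}U_{ms'}\bH_m(\bU)_{s's}-\bY(\be_m,\bu_s,\bu_s)$. Substituting $U_{ms'}=\Delta_{ms'}+U^\star_{ms'}$ and $\bY=\bT^\star+\bZ$ gives
\begin{equation}
\label{eq:grad}
\nabla f(\bU)_{m,:}=\bDe_{m,:}\bH_m(\bU)+\bU^\star_{m,:}\bJ(\bU)+\bPsi(\bU)_{m,:}.
\end{equation}
The first term will contract row $m$, and the second carries the small factor $\bU^\star_{m,:}$. The third is the random interaction between rows.

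Let $\bD=\diag(\|\bu_s^\star\|_2^4)$. Let $\cL$ be the linear map on $\R^{d\times r}$ that multiplies column $s$ by $\|\bu_s^\star\|_2^4(\bI+2\ub_s\ub_s^\top)$. Both $\bD$ and $\cL$ are self-adjoint with spectrum in $[1,1/\eta]$. Our reference point is one approximate Newton step from the truth:
\[
\bV=[\bv_1,\dots,\bv_r]:=\bU^\star-\cL^{-1}\bPsi(\bU^\star),\qquad\text{where }\ \bPsi(\bU^\star)_{:,s}=-\bN(\cdot,\bu_s^\star,\bu_s^\star).
\]

\subsubsection{Key lemmas}

\begin{lemma}[Uniform estimates]
\label{lem:local}
W.h.p., for all $\bU,\bU'\in\cR$ and all $m$,
\begin{subequations}
\begin{align}
\|\bH_m(\bU)-\bD\|&\lesssim\eps+\sqrt\mu\,h(\bU),\label{eq:H}\\
\|\bJ(\bU)\|&\lesssim\max\nolimits_s\|\bDe_s\|_2,\label{eq:J}\\
\|\bPsi(\bU)-\bPsi(\bU')\|_\Fr&\lesssim\eps\|\bU-\bU'\|_\Fr,\label{eq:Psi}\\
\|\nabla f(\bU)-\cL(\bU-\bV)\|_\Fr&\lesssim\big(\eps+\sqrt\mu\,h(\bU)\big)\|\bDe\|_\Fr .\label{eq:lin}
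\end{align}
\end{subequations}
\end{lemma}
\begin{proof} See Appendix~\ref{app:local}. \end{proof}

\begin{lemma}[The reference point]
\label{lem:ref}
W.h.p., $\bV\in\cR$,
\[
\max\nolimits_s\|\bv_s-\bu_s^\star\|_2\lesssim\zeta\qquad\text{and}\qquad\sqrt d\,\|\bPsi(\bV)\|_{2,\infty}\lesssim\sqrt r\,\zeta .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:ref}. \end{proof}

\subsubsection{A deterministic recursion}

\begin{theorem}
\label{thm:gd}
Suppose that the conclusions of Lemmas~\ref{lem:local} and~\ref{lem:ref} hold and that $\tau$ is small enough. If
\begin{equation}
\label{eq:basin}
h(\bU^0)+\eps^{-1}\|\bU^0-\bU^\star\|_\Fr\lesssim\tau/\sqrt\mu,
\end{equation}
then \eqref{eq:main} holds for all $t\ge0$.
\end{theorem}

\begin{proof}
Put $\bDe^t=\bU^t-\bU^\star$, $h_t=h(\bU^t)$ and $y_t=\eps^{-1}\|\bU^t-\bV\|_\Fr$. By Lemma~\ref{lem:ref},
\begin{equation}
\label{eq:cols}
\max\nolimits_s\|\bDe_s^t\|_2\lesssim\eps y_t+\zeta,\qquad\|\bDe^t\|_\Fr\lesssim\eps y_t+\sqrt r\,\zeta .
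\end{equation}
Suppose that $\bU^t\in\cR$. Since $\sqrt d\,\eps^2=1$, the bounds \eqref{eq:J} and \eqref{eq:Psi} and Lemma~\ref{lem:ref} give
\begin{align*}
\sqrt d\,\|\bU^\star_{m,:}\bJ(\bU^t)\|_2&\lesssim\omega(\eps y_t+\zeta)\lesssim y_t+\omega\zeta,\\
\sqrt d\,\|\bPsi(\bU^t)_{m,:}\|_2&\le\sqrt d\,\|\bPsi(\bU^t)-\bPsi(\bV)\|_\Fr+\sqrt d\,\|\bPsi(\bV)\|_{2,\infty}\lesssim y_t+\omega\zeta .
\end{align*}
Both $\bI-\eta\bD$ and $\mathrm{Id}-\eta\cL$ have norm at most $1-\eta$. We apply \eqref{eq:grad} and \eqref{eq:H} to the rows of $\bDe^{t+1}$, and \eqref{eq:lin} and \eqref{eq:cols} to $\bU^{t+1}-\bV$. For some constant $C_0\ge1$ this yields
\begin{align*}
h_{t+1}&\le(1-\eta)h_t+C_0\eta\big[(\eps+\sqrt\mu\,h_t)h_t+y_t+\omega\zeta\big],\\
y_{t+1}&\le(1-\eta)y_t+C_0\eta(\eps+\sqrt\mu\,h_t)\big(y_t+\sqrt r\,\zeta/\eps\big).
\end{align*}
Now assume
\begin{equation}
\label{eq:small}
C_0(\eps+\sqrt\mu\,h_t)\le1/4,
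\end{equation}
which implies $\bU^t\in\cR$. Using $\sqrt{\mu r}\,\zeta\le\tau\eps$ and $\sqrt r\le\omega$, we obtain
\[
h_{t+1}\le(1-\tfrac34\eta)h_t+C_0\eta(y_t+\omega\zeta),\qquad
y_{t+1}\le(1-\tfrac34\eta)y_t+C_0\eta(\tau h_t+\omega\zeta).
\]
If $16C_0^2\tau\le1$, the potential $\Phi_t=h_t+4C_0y_t$ therefore satisfies
\[
\Phi_{t+1}\le(1-\eta/2)\Phi_t+5C_0^2\eta\,\omega\zeta .
\]
Both $\Phi_0$ and $\omega\zeta$ are $O(\tau/\sqrt\mu)$, by \eqref{eq:basin}, Lemma~\ref{lem:ref} and $\zeta\le\tau\eps/(\mu r)$. Hence, for small $\tau$, the bound
\[
\Phi_t\le\rho^t\Phi_0+10C_0^2\omega\zeta
\]
implies \eqref{eq:small}, and it follows for all $t$ by induction. Consequently
\[
\sqrt d\,\|\bDe^t\|_{2,\infty}\lesssim(\tau\rho^t+\zeta)\omega,\qquad
\|\bDe^t\|_\Fr\lesssim\eps\Phi_t+\sqrt r\,\zeta\lesssim\tau\rho^t+\sqrt r\,\zeta .
\]
Since $\|\bU^\star\|_\Fr\ge\sqrt r$, these are the bounds \eqref{eq:main}.
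\end{proof}

\subsection{Initialization, part 1: the subspace estimate}
\label{sec:subspace}

We need three facts about $\bP$. It is close to $\bP^\star$, its range consists of flat vectors, and it nearly annihilates the vectors $\bZ(\cdot,\be_m,\ub_s)$.

\begin{lemma}
\label{lem:subspace}
W.h.p., for all $m$ and $s$,
\[
\|\bP-\bP^\star\|\lesssim\tau/\ell,\qquad
\|\bP\be_m\|_2\lesssim ra,\qquad
\|\bP\bZ(\cdot,\be_m,\ub_s)\|_2\lesssim\alpha\eps/\ell .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:subspace}. \end{proof}

\subsection{Initialization, part 2: the individual factors}
\label{sec:retrieval}

Call a candidate \emph{good} if its gap is at least $1/2$. Its \emph{label} is an index $s$ that maximizes $|\gamma_s|$, where $\gamma_s:=\lambda_s^\star\langle\ub_s,\bth\rangle$.

\begin{lemma}
\label{lem:candidate}
W.h.p., every good candidate $(\bnu,\lambda)$ with label $s$ satisfies
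\[
\|\bnu-\ub_s\|_2\lesssim\alpha,\qquad\|\bnu-\ub_s\|_\infty\lesssim\alpha\eps,\qquad|\lambda-\lambda_s^\star|\lesssim\alpha .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:candidate}. \end{proof}

\begin{lemma}
\label{lem:coverage}
If $c_3$ is large enough, then with probability at least $1-\delta/2-O(d^{-10})$ every $s\in\{1,\dots,r\}$ is the label of a good candidate.
\end{lemma}
\begin{proof} See Appendix~\ref{app:coverage}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For small $\tau$, the conclusions of all the lemmas hold together with probability at least $1-\delta$. Let $\bnu,\bnu'$ come from good candidates. If their labels agree, then
\[
1-\langle\bnu,\bnu'\rangle=\tfrac12\|\bnu-\bnu'\|_2^2\lesssim\alpha^2\le\tau^2/\sqrt d,
\]
so $\langle\bnu,\bnu'\rangle>1-\thr$ once $\tau$ is small in terms of $c_4$. If their labels differ, then $|\langle\bnu,\bnu'\rangle|\le a+O(\alpha)\le1/2\le1-\thr$.

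Selecting a good candidate therefore discards, among the good candidates, exactly those with its label. By Lemma~\ref{lem:coverage} and induction, a good candidate remains at each of the $r$ rounds. The one selected has the largest gap, so it is good. Thus pruning returns one good candidate for each label.

Order the columns of $\bU^0$ by label, which is harmless because GD commutes with column permutations. Lemma~\ref{lem:candidate} and $a\le\eps$ give
\[
\|\bu_s^0-\bu_s^\star\|_2\lesssim\alpha,\qquad\|\bu_s^0-\bu_s^\star\|_\infty\lesssim\alpha\eps+\alpha a\lesssim\alpha\eps .
\]
Both terms on the left of \eqref{eq:basin} are then $O(\sqrt r\,\alpha/\eps)=O(\tau/\sqrt\mu)$, and Theorem~\ref{thm:gd} applies.
\end{proof}

\section{Discussion}

The proof rests on a match between two thresholds. For bounded rank and incoherence, the sampling part of $\bPsi$ has Lipschitz constant about $1/(d\sqrt p)$. Its square drops below $d^{-1/2}$ when $p$ exceeds $d^{-3/2}$, which is also where the spectral initialization starts to work. The noise condition behaves in the same way. For matrix completion near the optimal sample size the corresponding gain is only polylogarithmic, so this argument does not replace the leave-one-out trajectories of \cite{MWCC20}.

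We have not tried to improve the powers of $r$, $\mu$ and $\log d$ in \eqref{eq:hyp}, and we have not treated the asymmetric extension outlined in \cite{CLPC22}. It would be interesting to know whether reference points of higher order give a similar proof at smaller sampling rates, when a good initial estimate is available by other means, as in \cite{LMSZ26}.

\appendix

\section{Proofs for local convergence}

\subsection{Proof of Lemma~\ref{lem:local}}
\label{app:local}

Write $h=h(\bU)$. Every $\bU\in\cR$ satisfies $\|\bDe\|_\Fr\le h\le1$, $\|\bU\|\lesssim1$ and $\|\bU\|_\infty\lesssim a$. By \eqref{eq:scales}, both $a^2$ and $a^2\sqrt{\ell/p}$ are at most $\eps/r$.

\paragraph{Bounding $\bH_m$.}
The vector $\by=\bu_{s'}^\star\circ\bu_s^\star$ has $\|\by\|_2\lesssim a$ and $\|\by\|_\infty\lesssim a^2$. By Bernstein's inequality, w.h.p.
\[
\big|\bH_m(\bU^\star)_{s's}-\langle\bu_{s'}^\star,\bu_s^\star\rangle^2\big|=|\bxi(\be_m,\by,\by)|\lesssim a^2\sqrt{\ell/p}+a^4\ell/p\lesssim\eps/r .
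\]
Also $\langle\bu_{s'}^\star,\bu_s^\star\rangle^2\lesssim a^2$ for $s\ne s'$. Hence $\|\bH_m(\bU^\star)-\bD\|\lesssim\eps$.

Next, $\bH_m(\bU)=\bG(\bU)^\top\bG(\bU)$, where $\bG(\bU)$ has the $d^2$ rows $\sqrt{1+\xi_{mjk}}\;\bU_{j,:}\circ\bU_{k,:}$. Lemma~\ref{lem:conc}(b) gives $\sum_{j,k}(1+\xi_{mjk})\lesssim d^2$, so
\[
\|\bG(\bU)-\bG(\bU^\star)\|_\Fr\lesssim d\,a\,\|\bDe\|_{2,\infty}=\sqrt\mu\,h\le1 .
\]
Since $\|\bG(\bU^\star)\|\lesssim1$, this proves \eqref{eq:H}.

\paragraph{Bounding $\bJ$.}
We have $\bJ(\bU)_{s's}=\langle\bDe_{s'},\bu_s\rangle\langle\bu_{s'}+\bu_{s'}^\star,\bu_s\rangle$. For unit vectors $\bx,\by\in\R^r$ it follows that
\[
\bx^\top\bJ(\bU)\by=\big\langle\bDe\,\diag(\bx)(\bU+\bU^\star)^\top,\ \bU\diag(\by)\bU^\top\big\rangle
\lesssim\|\bDe\,\diag(\bx)\|_\Fr\le\max\nolimits_s\|\bDe_s\|_2 .
\]
This is \eqref{eq:J}.

\paragraph{Bounding $\bPsi$.}
Any symmetric tensor satisfies
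\[
\bX(\cdot,\by,\by)-\bX(\cdot,\by',\by')=\big(\bX\times_3(\by+\by')\big)(\by-\by').
\]
Put $e_s=\|\bu_s-\bu_s'\|_2$. For $\by=\bu_{s'}\circ\bu_s$ and $\by'=\bu'_{s'}\circ\bu'_s$ we have $\|\by+\by'\|_\infty\lesssim a^2$ and $\|\by-\by'\|_2\lesssim a(e_s+e_{s'})$. By \eqref{eq:uniform}, column $s$ of $\bPsi(\bU)-\bPsi(\bU')$ therefore has norm at most a constant times
\[
\sum_{s'}a\cdot\frac{\eps}{r^2a^4}\,a^2\cdot a(e_s+e_{s'})+\alpha e_s\ \lesssim\ \eps\Big(e_s+\frac1r\sum_{s'}e_{s'}\Big).
\]
Squaring and summing over $s$ proves \eqref{eq:Psi}.

\paragraph{Linearizing the gradient.}
Let $\bJ_0=\diag\big(2\|\bu_s^\star\|_2^2\langle\bDe_s,\bu_s^\star\rangle\big)$. Since $a\le\eps$,
\[
\langle\bu_{s'}+\bu_{s'}^\star,\bu_s\rangle=2\|\bu_s^\star\|_2^2\,\mathbf 1\{s=s'\}+O(\eps+h).
\]
The factorization of $\bJ(\bU)_{s's}$ above then gives
\[
\|\bJ(\bU)-\bJ_0\|_\Fr\lesssim(\eps+h)\|\bDe^\top\bU\|_\Fr+\|\bDe\|_\Fr^2\lesssim(\eps+h)\|\bDe\|_\Fr .
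\]
By definition, $\cL(\bU-\bV)=\bDe\bD+\bU^\star\bJ_0+\bPsi(\bU^\star)$. Subtracting this from \eqref{eq:grad} term by term, and using \eqref{eq:H} and \eqref{eq:Psi}, proves \eqref{eq:lin}. \qed

\subsection{Proof of Lemma~\ref{lem:ref}}
\label{app:ref}

Let $\bX$ have scale $O(\sigma/p)$, and let $\bF_{ijk}$ be fixed scalars or vectors of norm $O(a^2)$. Since $a^2\sqrt{\ell/p}\le1$, Bernstein's inequality gives w.h.p.
\begin{equation}
\label{eq:noisebern}
\Big\|\sum X_{ijk}\bF_{ijk}\Big\|_2\lesssim\frac{\zeta}{\sqrt d}\Big(1+\sum\|\bF_{ijk}\|_2^2\Big)^{1/2}.
\end{equation}
We apply this three times.

\paragraph{The size of $\bV-\bU^\star$.}
By \eqref{eq:noisebern}, every entry of $\bN(\cdot,\bu_s^\star,\bu_s^\star)$ is $O(\zeta/\sqrt d)$. Because
\[
\bv_s-\bu_s^\star=\|\bu_s^\star\|_2^{-4}\big(\bI-\tfrac23\ub_s\ub_s^\top\big)\bN(\cdot,\bu_s^\star,\bu_s^\star),
\]
we get $\|\bv_s-\bu_s^\star\|_2\lesssim\zeta$ and $\|\bV-\bU^\star\|_\infty\lesssim a\zeta$. Thus $h(\bV)\lesssim\sqrt{\mu r}\,\zeta\le\tau/\sqrt\mu$, and $\bV\in\cR$.

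\paragraph{Deleting one index.}
Fix $m$, and define $\bV'$ by the same formula with $\bN^{(m)}$ in place of $\bN$. It satisfies the same bounds, and it is independent of the data at triples containing $m$. The vector $(\bN-\bN^{(m)})(\cdot,\bu_s^\star,\bu_s^\star)$ is the sum of $N_{ijk}U^\star_{js}U^\star_{ks}\be_i$ over those triples. Its squared coefficients add up to $O(1+da^2)=O(\mu)$. So \eqref{eq:noisebern} gives $\|\bV-\bV'\|_\Fr\lesssim\zeta\sqrt{\mu r/d}$. By \eqref{eq:Psi} and $\eps\sqrt{\mu r}\le1$,
\begin{equation}
\label{eq:VV}
\|\bPsi(\bV)-\bPsi(\bV')\|_\Fr\lesssim\zeta/\sqrt d .
\end{equation}

\paragraph{Row $m$ of $\bPsi(\bV')$.}
The definitions of $\bPsi$ and $\bZ$ give
\[
\bPsi(\bV')_{ms}=\sum_{j,k}\big(\xi_{mjk}Q_{jk}-N_{mjk}\big)V'_{js}V'_{ks},\qquad
Q_{jk}:=\sum_{s'}U^\star_{ms'}\big(V'_{js'}V'_{ks'}-U^\star_{js'}U^\star_{ks'}\big).
\]
Here $|Q_{jk}|\lesssim ra^3\zeta=\sigma\cdot r\mu^{3/2}\sqrt\ell/(d\sqrt p)\le\sigma$, by \eqref{eq:scales}. Conditionally on $\bV'$, the variables $\xi_{mjk}Q_{jk}-N_{mjk}$ thus form a slice of a tensor of scale $O(\sigma/p)$. By \eqref{eq:noisebern}, $|\bPsi(\bV')_{ms}|\lesssim\zeta/\sqrt d$ for every $s$. Together with \eqref{eq:VV}, this gives $\|\bPsi(\bV)_{m,:}\|_2\lesssim\zeta\sqrt{r/d}$. \qed

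\section{Proofs for the initialization}

\subsection{Proof of Lemma~\ref{lem:subspace}}
\label{app:subspace}

We use the decoupling inequality of de la Pe\~na and Montgomery-Smith \cite[Theorem 1]{dlPMS95}. Let $X_1,\dots,X_n$ be independent, let $X'_1,\dots,X'_n$ be an independent copy, and let the functions $\phi_{ij}$ take values in a Banach space. There is a universal constant $C$ such that, for all $x>0$,
\[
\Prob\Big\{\Big\|\sum_{i\ne j}\phi_{ij}(X_i,X_j)\Big\|\ge x\Big\}\le C\,\Prob\Big\{C\Big\|\sum_{i\ne j}\phi_{ij}(X_i,X'_j)\Big\|\ge x\Big\}.
\]
If $i\ne i'$, the triples $(i,j,k)$ and $(i',j,k)$ are not permutations of each other. The inequality therefore applies to linear combinations of the products $Z_{ijk}Z_{i'jk}$, or $Y_{ijk}Y_{i'jk}$, with $i\neq i'$.

Write $\bW=\unfold(\bZ)$, so that $\bA=\bA^\star+\bW$. Let $\bB^{(m)}=\off(\bA^{(m)}\bA^{(m)\top})$, and let $\bP^{(m)}$ project onto its $r$ leading eigenvectors. All estimates below hold w.h.p.

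\paragraph{Step 1: operator norms.}
Let $\bF$ be a fixed matrix with $d^2$ columns and at most $d$ rows. For $\bW\bF^\top=\sum Z_{ijk}\be_i\bF_{:,jk}^\top$, the two variance terms in Bernstein's inequality are $\|\bF\|_\Fr^2$ and $d\|\bF\|^2$. Hence
\begin{equation}
\label{eq:WF}
\|\bW\bF^\top\|\lesssim q\sqrt d\,\|\bF\|+\beta\max\nolimits_{j,k}\|\bF_{:,jk}\|_2 .
\end{equation}
Bernstein's inequality also gives $\|\bW\|\lesssim qd+\beta$ and $\|\bW_{:,jk}\|_2\lesssim q\sqrt d+\beta$. Now
\[
\bB-\off(\bA^\star\bA^{\star\top})=\off\big(\bW\bA^{\star\top}+\bA^\star\bW^\top\big)+\off(\bW\bW^\top).
\]
By \eqref{eq:WF}, the first term has norm $O(q\sqrt d+\beta)$. Decoupling replaces the second by $\off(\bW\bW'^\top)$ for an independent copy $\bW'$. By \eqref{eq:WF} with $\bF=\bW'$, its norm is $O(q^2d^{3/2}+\beta q\sqrt d+\beta^2)$. Both bounds are $O(\tau/\ell)$ by \eqref{eq:qbeta}.

The same argument applies to $\bB^{(m)}$, with $\bW^{(m)}$ and $\bA^{\star(m)}$. By \eqref{eq:incoh}, the diagonal entries of $\bA^\star\bA^{\star\top}$ are $O(\mu r/d)$, and $\|\bA^\star-\bA^{\star(m)}\|_\Fr\lesssim\sqrt{\mu r/d}\le\tau/\ell$. Therefore
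\begin{equation}
\label{eq:Bclose}
\|\bB-\bA^\star\bA^{\star\top}\|+\max\nolimits_m\|\bB^{(m)}-\bA^\star\bA^{\star\top}\|\lesssim\tau/\ell .
\end{equation}
By Weyl's inequality, the $r$ leading eigenvalues of $\bB$ and of $\bB^{(m)}$ are at least $1/3$, and the others are $O(\tau)$ in absolute value. The Davis--Kahan theorem gives $\|\bP-\bP^\star\|\lesssim\tau/\ell$. Since $\bB^{(m)}\be_m=\bm0$, we also have $\bP^{(m)}\be_m=\bm0$.

\paragraph{Step 2: restoring one index.}
Let $\bx$ be one of the $r$ leading unit eigenvectors of $\bB^{(m)}$, chosen as a function of $\bY^{(m)}$. Then $x_m=0$. We claim that
\begin{equation}
\label{eq:residual}
\|(\bB-\bB^{(m)})\bx\|_2\lesssim a\sqrt r+\beta\|\bx\|_\infty .
\end{equation}
Split the columns $(j,k)$ of $\bA$ according to whether $m\in\{j,k\}$. With $\bm f=\bA^{(m)\top}\bx$ and $n_k=2-\mathbf 1\{k=m\}$, this gives
\begin{equation}
\label{eq:split}
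(\bB-\bB^{(m)})\bx=(\bA_{m,:}\bm f)\,\be_m+\sum_{i,k}Y_{imk}\Big(n_k\sum_{i'\ne i}Y_{i'mk}x_{i'}\Big)\be_i .
\end{equation}

\emph{The first term.} Apply \eqref{eq:WF} to $\bW^{(m)}$ and the single row $\bA^\star_{m,:}$. This gives
\[
|\bA^\star_{m,:}\bm f|\le\|\bA^{(m)}(\bA^{\star}_{m,:})^\top\|_2\lesssim\|\bA^\star_{m,:}\|_2\lesssim a\sqrt r .
\]
Next, $\|\bm f\|_2\le\|\bA^{(m)}\|\lesssim1+qd$. Lemma~\ref{lem:conc}(b) and $\|\bT^\star\|_\infty\lesssim pb_Z$ give
\[
\|\bm f\|_\infty\le\|\bx\|_\infty\max_{j,k}\sum_i|Y_{ijk}|\lesssim b_Z(dp+\ell)\|\bx\|_\infty ,
\]
where we take $b_Z$ to be a constant multiple of $(\|\bT^\star\|_\infty+\sigma)/p$. The vector $\bm f$ is independent of $\bW_{m,:}$, and $\beta b_Zp=q^2$. So Bernstein's inequality yields
\[
|\bW_{m,:}\bm f|\lesssim q(1+qd)+(dq^2+\beta^2)\|\bx\|_\infty\lesssim d^{-1/2}+\beta\|\bx\|_\infty .
\]

\emph{The second term.} Condition on $\bY^{(m)}$ and decouple. It then suffices to bound
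\[
\sum_{i,k}Y_{imk}G_{ik}\be_i,\qquad G_{ik}:=n_k\sum_{i'\ne i}Y'_{i'mk}x_{i'},
\]
where $\bY'$ is an independent copy of $\bY$. Both $q$ and $\sqrt d\,\|\bT^\star\|_\infty$ are $O(d^{-3/4})$. In particular, each $G_{ik}$ has mean $O(d^{-3/4})$. Viewing $\bG$ as a vector in $\R^{d^2}$, the coefficient of $Y'_{i'mk}$ has norm at most $2\sqrt d\,|x_{i'}|$. Bernstein's inequality, applied to each entry and to this vector, gives
\[
\|\bG\|_\infty\lesssim d^{-3/4}+\beta\|\bx\|_\infty,\qquad
\|\bG\|_\Fr\lesssim d^{1/4}+\beta\sqrt d\,\|\bx\|_\infty .
\]
Now condition on $\bY'$ as well and write $\bY=\bT^\star+\bZ$. Cauchy--Schwarz for $\bT^\star$ and Bernstein's inequality for $\bZ$ give
\[
\Big\|\sum_{i,k}Y_{imk}G_{ik}\be_i\Big\|_2\lesssim\big(\sqrt d\,\|\bT^\star\|_\infty+q\big)\|\bG\|_\Fr+\beta\|\bG\|_\infty\lesssim d^{-1/2}+\beta\|\bx\|_\infty .
\]
This proves \eqref{eq:residual}.

\paragraph{Step 3: a self-bounding inequality.}
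Let $\Gamma=\max_m\|\bP-\bP^{(m)}\|$. For $\bx$ as above and any $j$,
\[
|x_j|\le\|\bP^{(m)}\be_j\|_2=\|(\bP^{(m)}-\bP^{(j)})\be_j\|_2\le2\Gamma .
\]
Let $\vartheta\ge1/3$ be the eigenvalue of $\bx$, so that $(\bB-\vartheta\bI)\bx=(\bB-\bB^{(m)})\bx$. On the range of $\bI-\bP$, the matrix $\bB-\vartheta\bI$ has an inverse of norm $O(1)$. Hence \eqref{eq:residual} gives $\|(\bI-\bP)\bx\|_2\lesssim a\sqrt r+\beta\Gamma$. The projectors have equal rank, so $\|\bP-\bP^{(m)}\|=\|(\bI-\bP)\bP^{(m)}\|$. Summing squares over the $r$ eigenvectors and maximizing over $m$ yields
\[
\Gamma\lesssim ra+\sqrt r\,\beta\,\Gamma .
\]
Since $\sqrt r\,\beta\lesssim\tau$, we conclude that $\Gamma\lesssim ra$. In particular $\|\bP\be_m\|_2=\|(\bP-\bP^{(m)})\be_m\|_2\lesssim ra$.

\paragraph{Step 4: the last estimate.}
The vector $\bz=\bZ(\cdot,\be_m,\ub_s)$ is independent of $\bP^{(m)}$. Bernstein's inequality gives $\|\bz\|_2\lesssim q\sqrt d+\beta a$ and $\|\bP^{(m)}\bz\|_2\lesssim q\sqrt r+\beta a$. By \eqref{eq:qbeta} and $\mu r^{3/2}\eps\le1$,
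\[
\|\bP\bz\|_2\le\|\bP^{(m)}\bz\|_2+\Gamma\|\bz\|_2\lesssim qr\sqrt\mu+\beta a\lesssim\alpha\eps/\ell .
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:candidate}}
\label{app:candidate}

Given the data, $\langle\bx,\bg\rangle$ is Gaussian with variance $\|\bx\|_2^2$ for any data-dependent $\bx$. Also $\|\bP\ub_s-\bo_s\|_2\le\|\bP-\bP^\star\|+\|\Ub-\bO\|$. By Lemma~\ref{lem:subspace} and \eqref{eq:incoh}, w.h.p.\ all $L$ draws satisfy, for all $s$,
\begin{equation}
\label{eq:theta}
\|\bth\|_\infty\lesssim ra\sqrt\ell,\qquad
\|\bZ(\cdot,\ub_s,\bth)\|_\infty\lesssim\alpha\eps,\qquad
|\gamma_s|\lesssim\sqrt\ell,\qquad
|\gamma_s-\lambda_s^\star\langle\bo_s,\bg\rangle|\lesssim\tau .
\end{equation}
The first bound and \eqref{eq:uniform} give $\|\bZ\times_3\bth\|\lesssim\alpha$. Since $\bM=\Ub\,\diag(\gamma_1,\dots,\gamma_r)\Ub^\top+\bZ\times_3\bth$, it follows from \eqref{eq:incoh} that
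\begin{equation}
\label{eq:M}
\|\bM-\bM_0\|\lesssim\alpha,\qquad\bM_0:=\sum\nolimits_s\gamma_s\bo_s\bo_s^\top .
\end{equation}

\paragraph{Euclidean error.}
Consider a good candidate with label $s$. The matrix $\bM$ is symmetric, so $\bM\bnu=\gamma\bnu$ for some $\gamma$ with $|\gamma|\ge\sigma_2(\bM)+1/2$. On the orthogonal complement of $\bo_s$, the norm of $\bM_0$ is $\sigma_2(\bM_0)\le|\gamma|-1/4$, by Weyl's inequality. Hence
\[
\|(\bI-\bo_s\bo_s^\top)\bnu\|_2\le4\|(\bM_0-\gamma\bI)\bnu\|_2\lesssim\alpha .
\]
So one of the vectors $\pm\bnu$, which we call $\nb$, satisfies $\|\nb-\ub_s\|_2\lesssim\alpha$.

\paragraph{Entrywise error.}
Put $\bz=\gamma^{-1}\bZ(\cdot,\nb,\bth)$. Then $\|\bz\|_2\lesssim\alpha$, and
\[
\|\bz\|_\infty\lesssim\|\bZ(\cdot,\ub_s,\bth)\|_\infty+\|\bZ\times_3\bth\|\,\|\nb-\ub_s\|_2\lesssim\alpha\eps+\alpha^2\lesssim\alpha\eps .
\]
By the eigenvalue equation, $\nb-\bz=\gamma^{-1}\bT^\star(\cdot,\nb,\bth)$ lies in the range of $\bO$. So does $\nb-\ub_s-\bz$, whose Euclidean norm is $O(\alpha)$. By \eqref{eq:incoh}, its entries are $O(\alpha a\sqrt r)=O(\alpha\eps)$. Thus $\|\nb-\ub_s\|_\infty\lesssim\alpha\eps$.

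\paragraph{Magnitude and sign.}
We now know that $\|\nb\|_\infty\lesssim a$, so $|\bZ(\nb,\nb,\nb)|\lesssim\alpha$ by \eqref{eq:uniform}. Since $\|\bA^\star\|\lesssim1$,
\[
\bY(\nb,\nb,\nb)=\bT^\star(\ub_s,\ub_s,\ub_s)+O(\alpha)=\lambda_s^\star+O(ra^3+\alpha)=\lambda_s^\star+O(\alpha)>0 .
\]
The algorithm therefore chooses the sign $\bnu=\nb$, and $|\lambda-\lambda_s^\star|\lesssim\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:coverage}}
\label{app:coverage}

For each draw, the variables $z_s=\langle\bo_s,\bg\rangle$ are independent standard Gaussians. Put $x=\sqrt{2\log(2r)}$, and consider the event
\[
\mathcal E_s=\big\{|z_s|\ge\kappa x+1\ \text{ and }\ |z_{s'}|\le x\text{ for all }s'\ne s\big\}.
\]
If $\mathcal E_s$ and \eqref{eq:theta} hold, then $|\gamma_s|\ge\kappa x+1-O(\tau)$, while $|\gamma_{s'}|\le\kappa x+O(\tau)$ for $s'\ne s$. By \eqref{eq:M} and Weyl's inequality, the candidate is then good and has label $s$.

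Let $\varphi$ be the standard Gaussian density. We have $\Prob\{|z_{s'}|>x\}\le e^{-x^2/2}=1/(2r)$ and $\Prob\{|z_s|\ge\kappa x+1\}\ge2\varphi(\kappa x+2)$. Hence
\[
\Prob(\mathcal E_s)\ge\varphi(\kappa x+2)\ge(2\pi)^{-1/2}e^{-\kappa^2x^2-4}\ge c\,r^{-2\kappa^2}
\]
for a constant $c>0$. The probability that some $\mathcal E_s$ fails in all $L$ draws is at most $r\exp(-cLr^{-2\kappa^2})\le r(2r)^{-cc_3}$. This is at most $\delta/2$ for large $c_3$. \qed

\section{Proof of the concentration lemma}
\label{app:conc}

We prove Lemma~\ref{lem:conc}. Classify the triples by the permutation that sorts them, breaking ties by position. This writes $\bX$ as a sum of six tensors, each with independent entries that obey the same moment bounds. By the triangle inequality, we may assume that all entries of $\bX$ are independent. We may also assume $b>0$, and we put $v=pb^2$.

\paragraph{Part (a).}
The matrix Bernstein inequality \cite[Theorem 6.2]{Tro12} states the following. Let $\bm S_i$ be independent, centered, symmetric $N\times N$ random matrices with $\E\bm S_i^n\preceq\frac{n!}2R^{n-2}\bm\Sigma_i$ for all $n\ge2$. Then for $x\ge0$,
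\[
\Prob\Big\{\lambda_{\max}\Big(\sum\bm S_i\Big)\ge x\Big\}\le N\exp\Big(-\frac{x^2/2}{\|\sum\bm\Sigma_i\|+Rx}\Big).
\]
Let $\widetilde{\bF}_{ijk}$ be the symmetric block matrix with zero diagonal blocks and off-diagonal blocks $\bF_{ijk}$ and $\bF_{ijk}^\top$. Apply the inequality to the matrices $X_{ijk}\widetilde{\bF}_{ijk}$, with $R=b\max\|\bF_{ijk}\|$ and $\bm\Sigma_{ijk}=2v\widetilde{\bF}_{ijk}^2$.

\paragraph{Part (b).}
The moment bounds give $\E\exp(|X_{ijk}|/(2b))\le1+p\le e^p$. Multiply over $I$ and apply Markov's inequality.

\paragraph{Part (c).}
First let $\bx,\by\in\{0,\pm1\}^d$ have $n_1$ and $n_2$ nonzero entries. Exchanging the first two modes if necessary, assume $n_1\ge n_2\ge1$, and put $n=n_1n_2$. Then
\[
S:=\sup_{\|\bw\|_\infty\le1}\bX(\bx,\by,\bw)=\sum_{k=1}^d|S_k|,\qquad S_k:=\bX(\bx,\by,\be_k),
\]
and the $S_k$ are independent. We bound $S$ in two ways.

For $0<\vartheta\le1/(2b)$, the moment bounds give $\E e^{\pm\vartheta X_{ijk}}\le1+2v\vartheta^2$. Hence $\E e^{\pm\vartheta S_k}\le e^{2vn\vartheta^2}$. Also $\E|S_k|\le\sqrt{2vn}$. Since $e^{|z|}\le|z|+e^z+e^{-z}-1$ for real $z$,
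\[
\E e^{\vartheta|S_k|}\le\vartheta\sqrt{2vn}+2e^{2vn\vartheta^2}-1\le\exp\big(\vartheta\sqrt{2vn}+4vn\vartheta^2\big).
\]
By Chernoff's bound, $S\lesssim d\sqrt{vn}+\sqrt{dvnu}+bu$ with probability at least $1-e^{-u}$. There are at most $(2d)^{2n_1}$ pairs $(\bx,\by)$ with the given support sizes. Take $u$ to be a large multiple of $n_1\ell$ and use $n_1\le d$. Then w.h.p.\ all pairs satisfy
\[
S\lesssim d\sqrt{vn\ell}+bn_1\ell .
\]
On the other hand, part (b) shows that w.h.p.\ the absolute entries of every slice of $\bX$ add up to $O(bpd^2)$. Summing over the support of $\by$ gives
\[
S\lesssim n_2\,bpd^2 .
\]
The smaller of $bn_1\ell$ and $n_2bpd^2$ is at most their geometric mean, which is $d\sqrt{vn\ell}$. Therefore
\begin{equation}
\label{eq:signs}
|\bX(\bx,\by,\bw)|\lesssim d\sqrt{v\ell}\,\|\bx\|_2\|\by\|_2\|\bw\|_\infty\qquad\text{for all }\bx,\by\in\{0,\pm1\}^d,\ \bw\in\R^d .
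\end{equation}

A general $\bx\in\R^d$ equals $\int_0^\infty\bx^{[u]}\,\mathrm du$, where $x_i^{[u]}=\mathrm{sign}(x_i)\mathbf 1\{|x_i|>u\}$. Let $x_{(1)}\ge\dots\ge x_{(d)}$ be its sorted absolute entries. By Cauchy--Schwarz,
\[
\int_0^\infty\|\bx^{[u]}\|_2\,\mathrm du=\sum_{i=1}^dx_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\sum_{i=1}^d\frac{x_{(i)}}{\sqrt i}\le\sqrt{1+\ell}\,\|\bx\|_2 .
\]
Decomposing both $\bx$ and $\by$ in this way extends \eqref{eq:signs} to all vectors, at the cost of a factor $1+\ell$. Since $\sqrt v=b\sqrt p$, this is part (c). \qed

\end{document}
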